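# Optimal approximation of dissipative SDEs with additive noise by stochastic bilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a nonlinear stochastic system in $\mathbb R^n$ can be tracked by a stochastic bilinear system of order $r$ driven by the same noise. The nonlinear system has a smooth, dissipative, one-sided Lipschitz drift and nondegenerate additive Wiener noise, and it starts in equilibrium. Under a Lie rank condition on the drift, the smallest time-uniform $L^2$ output error among all bilinear systems is $r^{-p^*/(2n)+o(1)}$. Here $p^*$ is the critical order for the decay of moments of the linearized flow. It is positive exactly if the top Lyapunov exponent $\lambda$ is negative. If $\lambda>0$, the time-uniform error does not tend to zero, and algebraic accuracy is lost at time $\log r/(n\lambda)$. We also find the optimal rate on horizons proportional to $\log r$, except for at most one value of the proportionality constant. These rates are attained by explicit Galerkin models. Their error bound extends, in $L^1$ and with an exponential factor, to controls that enter together with the noise.

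## 1. Introduction

Gramian-based model order reduction (MOR) is well developed for stochastic systems that are linear in the state, whereas most applications are nonlinear. A natural strategy is to replace a nonlinear system by a bilinear one and then reduce the latter. This raises two questions. When does an accurate bilinear surrogate exist on long time intervals, and how many states does it need? We answer both for a class of dissipative equations.

### 1.1. Setting

We consider
$$dx(t)=[f(x(t))+Bu(t)]\,dt+B\,dW(t),\qquad y(t)=h(x(t)).\tag{1.1}$$
Here $W$ is a standard Wiener process in $\mathbb R^n$, the matrix $B=(b_1,\dots,b_n)$ is invertible, and $y$ is scalar. The control is progressively measurable with $\|u\|^2_{L^2_t}:=\int_0^t|u|^2ds<\infty$ almost surely. Throughout, we assume:

**(A1)** $f$ and $h$ are smooth, each of their derivatives grows at most polynomially, and $h$ is not constant.

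**(A2)** $\langle Df(x)v,v\rangle\le L|v|^2$ and $\langle f(x),x\rangle\le c_1-c_2|x|^2$ for some $L,c_1,c_2>0$.

For $u=0$ there is a unique invariant distribution $\mu$. We take $x(0)\sim\mu$, independent of $W$. The surrogates are the stochastic bilinear systems
$$dx_r=A_rx_r\,dt+\sum_{i=1}^nH_ix_r\,(u_i\,dt+dW_i),\qquad y_r=C_rx_r,\qquad x_r(0)=\psi(x(0)),\tag{1.2}$$
with state in $\mathbb R^r$ and an arbitrary lifting $\psi\in L^2(\mu;\mathbb R^r)$. Additive inputs and additive noise are included by keeping one state constant. For $T\in(0,\infty]$ and $u=0$, the optimal error is
$$e_r(T):=\inf_{A_r,H_i,C_r,\psi}\ \sup_{0\le t<T}\big(\mathbb E|y(t)-y_r(t)|^2\big)^{1/2}.$$

Let $\phi_{s,t}$ be the flow of (1.1) for $u=0$. Put $\phi_t=\phi_{0,t}$ and $J_t=D\phi_t$, and write $\mathbb E_\mu$ when the initial point has law $\mu$. With $m_p(t)=\mathbb E_\mu\|J_t\|^p$, the top Lyapunov exponent and the moment Lyapunov function are
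$$\lambda=\lim_{t\to\infty}\tfrac1t\,\mathbb E_\mu\log\|J_t\|,\qquad\Lambda(p)=\limsup_{t\to\infty}\tfrac1t\log m_p(t),\quad p\ge0 .$$
The function $\Lambda$ is convex, and $p\lambda\le\Lambda(p)\le pL$. With $\sup\emptyset=0$ and $\Lambda^+=\max\{\Lambda,0\}$, we define
$$p^*=\sup\{p>0:\Lambda(p)<0\},\qquad\Gamma(\tau)=\sup_{p\ge0}\,[\,p-\tau\Lambda^+(p)\,],\quad\tau>0 .$$
Both may be infinite.

For the lower bounds we need a rank condition. Let $\mathfrak g$ be the smallest linear space of matrices that contains all $\partial_iDf(a)$, $a\in\mathbb R^n$, and is invariant under the commutator with every $Df(a)$.

**(A3)** $\mathfrak gv=\mathbb R^n$ for every $v\ne0$.

For $n=1$ this says that $f$ is not affine. Some condition of this kind is necessary, since appending a decoupled, unobserved, stable linear equation increases $n$ without making the approximation harder.

**MOR for stochastic bilinear systems.** Balanced truncation (BT) for stochastic linear systems is treated in [6]. Redmann [21] proved an $L^2$-error bound for BT of stochastic bilinear systems, in which the control appears through the factor $\exp(0.5\|u\|^2_{L^2_T})$. That paper is our starting point. Pointing to Carleman linearization, it proposes bilinear systems as the link to nonlinear stochastic systems, but it does not study this link. The later work [22] reduces nonlinear stochastic systems while keeping the nonlinearity.

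**Bilinear surrogates.** Qualitative approximation results for deterministic systems with fading memory go back to [9]. For SDEs, surrogates of the form (1.2) arise from Carleman and Koopman embeddings [18] and from truncated signatures. Bayer and Redmann [5] apply BT to the latter on a finite horizon, and rates in the truncation level are given in [1, 14]. Galerkin projections of the Koopman generator are analyzed in [15, 20], where they predict expectations rather than paths. Singular values of Koopman-based Gramians of deterministic systems are studied in [10]. We are not aware of earlier work that identifies the optimal rate among all systems (1.2).

**Lyapunov exponents.** The function $\Lambda$ originates in [2]. Baxendale and Stroock [4] showed on compact manifolds that its nonzero root governs the probability that two nearby trajectories separate. Proposition 2.3 is a finite-horizon estimate in their spirit. A link between $\Lambda$ and Sobolev norms appears in [7]. Synchronization for $\lambda<0$ is studied in [3, 12]. We prove the versions of these facts that we need.

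### 1.2. Outline of the paper and main result

**Theorem 1.1.** *Assume (A1) and (A2).*

*(a) Let $p>0$, $\kappa\ge0$ and $\kappa>\Lambda(p)$. There is a constant $C$ and, for every $r$, a Galerkin model (1.2) of order at most $r$ such that for all $t\ge0$*
$$\big(\mathbb E|y(t)-y_r(t)|^2\big)^{1/2}\le Ce^{\kappa t/2}\,r^{-p/(2n)}\qquad\text{if }u=0,\tag{1.3}$$
$$\mathbb E\Big[\exp\big(-0.5\|u\|^2_{L^2_t}\big)\,|y(t)-y_r(t)|\Big]\le Ce^{\kappa t/2}\,r^{-p/(2n)}\qquad\text{for every control }u.\tag{1.4}$$

*(b) If (A3) holds as well, then*
$$\lim_{r\to\infty}\frac{\log e_r(\infty)}{\log r}=-\frac{p^*}{2n},\qquad\lim_{r\to\infty}\frac{\log e_r\big(\frac\tau n\log r\big)}{\log r}=-\frac{\Gamma(\tau)}{2n}.$$
*The second identity holds for every $\tau>0$ except possibly $\tau_0=\inf\{\tau:\Gamma(\tau)<\infty\}$.*

*(c) We have $p^*>0$ if and only if $\lambda<0$. If $\lambda>0$, then $\Gamma(\tau)>0$ if and only if $\tau<1/\lambda$. If $\lambda>0$ and (A3) holds, then $\inf_re_r(\infty)>0$.*

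Thus a system with $\lambda<0$ has surrogates that are accurate for all time, even if its drift has several stable equilibria. Under (A3), the attainable rate is limited by rare episodes of expansion, however smooth $f$ is. For the double well $f(x)=x-x^3$, for instance, $1<p^*<\infty$ at every noise level (Example 3.4).

The proof studies the random function $F_t=h\circ\phi_t$. Section 2 bounds its energy at high frequencies from above and shows how often it separates nearby states. Section 3 turns the first estimate into an error bound for the Galerkin model. The lower bound needs a further idea: one unit of noise spreads the energy at frequency $K$ over about $K^n$ directions, and a model of order $r$ can retain only $r$ of them. We also identify the optimal error with a tail of Hankel singular values (HSVs). Auxiliary results are proved in Appendix A.

## 2. Energy estimates

From now on $u=0$ unless stated otherwise, and $x_t=\phi_t(x)$. Constants $c,C,a>0$ may change from line to line. The symbol $O(K^{-\infty})$ denotes a term that is $O(K^{-m})$ for every $m$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. Put $\mathcal D_i=b_i\cdot\nabla$ and $\mathcal L=f\cdot\nabla+\frac12\sum_i\mathcal D_i^2$. We use the following standard consequences of (A1) and (A2); see [8, 17, 19].

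**(S1)** The flow is defined for every continuous driving path. Together with its derivatives, it depends continuously on that path, locally uniformly in $x$. It is injective, $\|J_t\|\le e^{Lt}$, and $\|J_t^{-1}\|\le\exp\int_0^t\|Df(x_s)\|ds$. Fix $t_0$ and suppose $|x_s|\le R$ on $[0,t_0]$. By the variational equations, each derivative of $\phi_s$, $s\le t_0$, is then bounded on the unit ball around $x$ by a polynomial in $R$.

**(S2)** For $w_k=(1+|x|^2)^k$ we have $\mathbb Ew_k(x_t)\le e^{-c_2kt}w_k(x)+C_k$. All moments of $\sup_{t\le1}|x_t|$ grow polynomially in $x$. For small $a$ we have $\mathcal Le^{a|x|^2}\le C-e^{a|x|^2}$, and hence $\mathbb P_\mu(\sup_{s\le t}|x_s|>R)\le C(1+t)e^{-aR^2}$.

**(S3)** The process is geometrically ergodic, and $\mu$ has a continuous positive density. For a ball $D$, the transition density at time one is bounded on $\mathbb R^n\times D$. The corresponding density of the process killed on leaving a larger concentric ball is bounded below on $D\times D$.

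Since $\int\mathcal L(g^2)\,d\mu=0$, every smooth $g$ with polynomially growing derivatives satisfies
$$2\langle\mathcal Lg,g\rangle_\mu+\sum_i\|\mathcal D_ig\|_\mu^2=0.\tag{2.1}$$

We first relate $\Lambda$ to a global and a local moment.

**Lemma 2.1.** *Let $p>0$ and $w=w_k$ with $e^{pL-c_2k}\le1/16$. For $j\in\mathbb N$ and a ball $D$ centered at the origin, set*
$$M_j=\sup_x\frac{\mathbb E[\|J_j(x)\|^pw(x_j)]}{w(x)},\qquad a_j=\int_D\mathbb E\big[\|J_j(x)\|^p1_D(x_j)\big]dx .$$

*(i) If $\kappa\ge0$ and $\kappa>\Lambda(p)$, then $e^{-\kappa j}M_j\to0$.*

*(ii) If $\Lambda(p)>0$ and $D$ is large, then $\limsup_j j^{-1}\log a_j\ge\Lambda(p)$.*

*(iii) If $m_p(t)\to0$, then $\Lambda(p)<0$.*

*Proof.* For large $D$,
$$e^{pL}\,\mathbb E[w(x_1)1_{x_1\notin D}]\le w(x)/8\qquad\text{for all }x.$$
For large $|x|$ this is (S2), and on bounded sets it follows from higher moments.

Split $\mathbb E[\|J_{j+1}\|^pw(x_{j+1})]$ over the events $\{x_1\notin D\}$, $\{x_{j+1}\notin D\}$ and $\{x_1,x_{j+1}\in D\}$. By the Markov property, each of the first two contributes at most $M_jw(x)/8$. By (S3), the third contributes at most $Ca_j$. Therefore
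$$M_{j+1}\le\tfrac14M_j+Ca_j.$$
Moreover, $a_j\le Cm_p(j)\le C'M_j$ and $m_p(t+s)\le e^{pLs}m_p(t)$. These inequalities give (i) and (ii). In case (iii) they give $M_j\to0$. The decay is exponential because $M_{i+j}\le M_iM_j$. ∎

### 2.1. Energy at high frequencies

Fix an even Schwartz function $\varphi$ whose Fourier transform has compact support, takes values in $[0,1]$, and equals one on the unit ball. The low-pass filter
$$S_Kg(x)=\int\varphi(z)g(x-z/K)\,dz,\qquad K\ge2,$$
reproduces polynomials. By (S2), for every $q$ and every multi-index $\alpha$, uniformly in $t$,
$$\|\partial^\alpha S_KF_t(x)\|_{L^q(\Omega)}\le CK^{|\alpha|}(1+|x|)^a.\tag{2.2}$$

**Proposition 2.2.** *Let $p>0$, $\kappa\ge0$ and $\kappa>\Lambda(p)$. Then*
$$\mathbb E\|F_t-S_KF_t\|_\mu^2\le Ce^{\kappa t}K^{-p}\qquad\text{for }0\le t\le\log^2K .$$

*Proof.* The admissible $p$ form an open set. It is therefore enough to obtain the exponent $p(1-2\varepsilon)(1-\varepsilon)$ for small $\varepsilon>0$ and large $K$.

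By Lemma 2.1(i), there are $t_0\in\mathbb N$ and $\delta>0$ with
$$\mathbb E[(\|J_{t_0}(x)\|+\delta)^pw(x_{t_0})]\le e^{\kappa t_0}w(x).$$
Let $\Psi_j=\phi_{(j-1)t_0,jt_0}$, $\ell_j=\|D\Psi_j(x_{(j-1)t_0})\|+\delta$ and $Z_j=\ell_1\cdots\ell_j$, with $Z_0=1$. Then $e^{-\kappa jt_0}Z_j^pw(x_{jt_0})$ is a supermartingale. Put $Z_*=\max_{jt_0\le t}Z_j$. By the maximal inequality and (S2), the event
$$E=\Big\{Z_*\le K^{1-2\varepsilon},\ \sup_{s\le t}|x_s|\le\log K\Big\}$$
satisfies $\mathbb P_\mu(E^c)\le Ce^{\kappa t}K^{-p(1-2\varepsilon)}$. All moments of $F_t-S_KF_t$ under $\mathbb P_\mu$ are bounded, so Hölder's inequality gives the desired bound on $E^c$.

We now work on $E$ and fix $m$. By (S1), the derivatives of $\Psi_j$ up to order $m$ are bounded by $M=C(\log K)^a$ on the unit ball around $x_{(j-1)t_0}$. Let $Y=K^{1-\varepsilon}$. We claim that, on the ball of radius $1/Y$ around $x$,
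$$\|D^k\phi_{jt_0}\|\le Z_jY^{k-1}\qquad(1\le k\le m,\ jt_0\le t).\tag{2.3}$$

For $k=1$ we use induction on $j$. The image of the ball under $\phi_{(j-1)t_0}$ lies within $Z_{j-1}/Y\le K^{-\varepsilon}$ of $x_{(j-1)t_0}$. There $\|D\Psi_j\|\le\ell_j$, because $MK^{-\varepsilon}\le\delta$.

For $k\ge2$, assume (2.3) for all lower orders. A product of $s\ge2$ derivatives of $\phi_{(j-1)t_0}$ of total order $k$ is bounded by $Z_{j-1}^sY^{k-s}\le Z_{j-1}Z_*Y^{k-2}$. The chain rule and $Z_j\ge\delta Z_{j-1}$ then yield
$$\frac{\|D^k\phi_{jt_0}\|}{Z_j}\le\frac{\|D^k\phi_{(j-1)t_0}\|}{Z_{j-1}}+C\delta^{-1}MZ_*Y^{k-2}.$$
There are at most $\log^2K$ steps, and $C\delta^{-1}MZ_*\log^2K\le Y$ for large $K$. This proves (2.3).

Composing with the last incomplete step and with $h$ gives $\|D^kF_t\|\le C(\log K)^aY^k$ on the same ball, for $0\le k\le m$. Let $P$ be the Taylor polynomial of $F_t$ at $x$ of degree $m-1$. Then
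$$S_KF_t(x)-F_t(x)=\int\varphi(z)(F_t-P)(x-z/K)\,dz.$$
The region $|z|\le K^\varepsilon$ contributes at most $C(\log K)^aK^{-\varepsilon m}$. The remaining region contributes $O(K^{-\infty})$ in $L^2(\mathbb P_\mu)$, by (S2) and the decay of $\varphi$. Choosing $m$ large completes the proof. ∎

### 2.2. Separation of nearby states

**Proposition 2.3.** *Assume (A3), let $D$ be a ball, and let $x,x'\in D$ with $d=|x-x'|>0$. The constants below do not depend on $x,x'$.*

*(i) Suppose that $\Gamma$ is finite near $\tau$ and $\gamma>\Gamma(\tau)$. There is $\eta>0$ such that, for sufficiently small $d$,*
$$\int_0^{\tau\log(1/d)}\mathbb P\big(|F_t(x)-F_t(x')|\ge\eta\big)\,dt\ge d^\gamma .$$

*(ii) Suppose that $\lambda>0$. There is $\eta>0$ such that, for $T\ge\eta^{-1}(1+|\log d|)$,*
$$\int_0^T\mathbb P\big(|F_t(x)-F_t(x')|\ge\eta\big)\,dt\ge\eta T.$$

*Proof.* We may assume that $D$ is centered at the origin.

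(i) Call a triple $(t,g,q)$ with $t,g>0$ a *block* if
$$\mathbb P\big(|J_t(x)v|\ge e^g,\ x_t\in D\big)\ge e^{-q}\qquad\text{for all }x\in D,\ |v|=1 .$$

*Step 1: if $0\le\alpha<\Lambda(p)$, there is a block with $pg-q>\alpha t$.* Take $\alpha<\alpha'<\Lambda(p)$ and a large ball $D_p\supset D$. Split the range of $\log\|J_j\|\le Lj$ into unit intervals. By Lemma 2.1(ii), there are arbitrarily large $j$ and levels $s\ge0$ with
$$e^{ps}\pi\ge e^{\alpha'j},\qquad\pi:=\int_{D_p}\mathbb P\big(\|J_j(x)\|\ge e^s,\ x_j\in D_p\big)dx.$$
By (S1) and (S3), one more unit of time leads from $D_p$ into $D$ with probability at least $c$, while reducing the norm by at most a constant factor. Now apply Lemma A.2(ii) for the ball $D_p$, with the field $Ce^{-s}J_{j+1}1_D(\phi_{j+1})$. It shows that $(j+4,\,s-C,\,C-\log\pi)$ is a block. For large $j$, this block has the required property.

*Step 2: the convex hull of the points $(t/g,q/g)$ meets $(-\infty,\tau)\times(-\infty,\gamma)$.* Otherwise there are $\alpha,\beta\ge0$, not both zero, such that every block satisfies
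$$\alpha t+\beta q\ge(\alpha\tau+\beta\gamma)g.$$
If $\beta>0$, normalize $\beta=1$ and put $p=\alpha\tau+\gamma$. Step 1 gives $\Lambda(p)\le\alpha$, whence $\Gamma(\tau)\ge\gamma$. If $\beta=0$, all blocks satisfy $g\le t/\tau$. Step 1 then gives $\Lambda(p)\le p/\tau$ for all $p$, whence $\Gamma=\infty$ to the left of $\tau$. Both conclusions contradict the assumptions.

*Step 3: concatenation.* Choose finitely many blocks and convex weights $\omega_i$ with
$$\tau'=\sum_i\omega_it_i/g_i<\tau,\qquad\gamma'=\sum_i\omega_iq_i/g_i<\gamma.$$
For each noise path, the difference quotients of $\phi_{t_i}$ converge to $J_{t_i}v$ uniformly on $D$. After slightly decreasing $g_i$ and increasing $q_i$, there is therefore $\delta\in(0,1)$ with the following property. If the first point of a pair lies in $D$ and the distance is at most $\delta$, then with probability at least $e^{-q_i}$ the first point is in $D$ after time $t_i$ and the distance has grown by a factor of at least $e^{g_i}$. We also require $\delta\max_ie^{Lt_i}\le s_0$, with $s_0$ from Lemma A.2(iii).

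Schedule $\lceil\omega_i\log(1/d)/g_i\rceil$ copies of block $i$, and stop at the first end of a block at which the distance exceeds $\delta$. The scheduled gains multiply to at least $1/d$. Hence, with probability at least $cd^{\gamma'}$, we stop before time $\tau'\log(1/d)+C$ with the first point in $D$ and distance in $(\delta,s_0]$. The Markov property and Lemma A.2(iii) now give (i), with $\eta=c\delta$.

(ii) Write a pair as $(x,d,v)$ with $x'=x+dv$ and $|v|=1$. The two-point motion extends to a Feller process on $\mathbb R^n\times[0,\infty)\times\mathbb S^{n-1}$. On $\{d=0\}$ it acts by $v\mapsto J_tv/|J_tv|$. The instantaneous logarithmic growth rate of the distance is
$$\mathsf q(x,d,v)=\int_0^1\langle Df(x+sdv)v,v\rangle\,ds,$$
a continuous function of polynomial growth.

Suppose that (ii) fails for each $\eta=1/k$, with initial distances $d_k$ and horizons $T_k$. By (S2), the mean occupation measures on $[0,T_k]$ have bounded moments. A subsequence therefore converges to an invariant measure $\nu$, and $h(x)=h(x')$ holds $\nu$-almost surely. Since $|\log d_k|=o(T_k)$ and the expected distance stays bounded, we also have $\int\mathsf q\,d\nu\le0$.

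By Lemmas A.4(i) and A.2(iii), every pair with $d>0$ has different outputs at some later time with positive probability. Invariance thus forces $\nu(d>0)=0$.

Let $\nu_0$ be an ergodic component of $\nu$. Its first marginal is $\mu$, and $t^{-1}\log|J_t(x)v|\to\int\mathsf q\,d\nu_0$ almost surely under $\nu_0$. On the other hand, Kingman's theorem gives $j^{-1}\log\|J_j\|\to\lambda$ almost surely under $\mathbb P_\mu$. Lemma A.2(ii) then yields
$$\mathbb P\big(|J_{j+3}(x)v|\ge ce^{\lambda j/2}\big)\ge c$$
for $x\in D$, $|v|=1$ and large $j$. Hence $\int\mathsf q\,d\nu_0\ge\lambda/2$ for every component, which is a contradiction. ∎

## 3. $L^2$-error bounds

### 3.1. The Galerkin model

Let $N$ be large, $\ell=\log N$ and $\nu=N^{-p-2}$. Let $\mathcal V_N$ be the space of real trigonometric polynomials with frequencies $\xi\in\ell^{-1}\mathbb Z^n$, $|\xi|\le N$. Its dimension $r$ is at most $(2N\ell+1)^n$. Choose an $L^2(\mu)$-orthonormal basis $\psi=(\psi_1,\dots,\psi_r)^\top$ with $\psi_1=1$, and set
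$$(A_r)_{jk}=\langle\mathcal L\psi_j,\psi_k\rangle_\mu,\qquad(H_i)_{jk}=(1-\nu)\langle\mathcal D_i\psi_j,\psi_k\rangle_\mu,\qquad(C_r)_k=\langle h,\psi_k\rangle_\mu.\tag{3.1}$$
The first state is constant. By (2.1), the blocks belonging to the other states satisfy $\tilde A+\tilde A^\top+\sum_i\tilde H_i\tilde H_i^\top<0$. They are therefore mean square asymptotically stable.

**Theorem 3.1.** *Let $p>0$, $\kappa\ge0$, $\kappa>\Lambda(p)$ and $\varepsilon\in(0,1)$. The model (3.1) satisfies, for all $t\ge0$,*
$$\mathbb E|y(t)-y_r(t)|^2\le Ce^{\kappa t}N^{-p(1-\varepsilon)}\log^4N .$$

*Proof.* Put $K=N^{1-\varepsilon}$, and let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal V_N$. Let $X_{s,t}$ be the fundamental matrix of (1.2). Define
$$U_{s,t}g=g\circ\phi_{s,t},\qquad\hat U_{s,t}g=a^\top X_{s,t}\psi\quad\text{where }\Pi g=a^\top\psi.$$
Both families satisfy $U_{s,t}U_{t,t'}=U_{s,t'}$ and fix constants. The error to be estimated is $\mathbb E\|U_{0,t}h-\hat U_{0,t}h\|_\mu^2$.

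Fix $t$ and let $\beta(s)=W(t)-W(t-s)$. By the backward Itô formula for flows [17], applied after localization, $g_s=U_{t-s,t}g_0$ and $\hat g_s=\hat U_{t-s,t}g_0$ solve
$$dg_s=\mathcal Lg_s\,ds+\sum_i\mathcal D_ig_s\,d\beta_i,\qquad d\hat g_s=\Pi\mathcal L\hat g_s\,ds+(1-\nu)\sum_i\Pi\mathcal D_i\hat g_s\,d\beta_i.$$
Invariance of $\mu$ and (2.1) imply
$$\mathbb E\|U_{s,t}g\|_\mu^2=\|g\|^2_\mu,\qquad\mathbb E\|\hat U_{s,t}g\|_\mu^2\le\|g\|_\mu^2.\tag{3.2}$$

*Step 1: approximation in $\mathcal V_N$.* Let $\chi$ be a smooth cutoff that equals one on $|x|\le1$ and vanishes for $|x|\ge2$. Let $I_Ng\in\mathcal V_N$ be the partial Fourier sum of $\chi(\cdot/\ell)g$ on $[-\pi\ell,\pi\ell]^n$. Suppose that a random field $g$ satisfies
$$\|\partial^\alpha g(x)\|_{L^2(\Omega)}\le C_\alpha K^{|\alpha|+2}(1+|x|)^{a_\alpha}\qquad\text{for all }\alpha.\tag{3.3}$$
Integration by parts bounds the Fourier coefficient at $\xi$, in $L^2(\Omega)$, by $C_m\ell^{a_m}K^2\min\{1,(K/|\xi|)^m\}$ for every $m$. So $g-I_Ng$ and its first two derivatives are $O(K^{-\infty})$ in $L^2(\Omega)$, uniformly on $|x|\le\ell$. Elsewhere they are bounded by a power of $K(1+|x|)$. The Gaussian tail of $\mu$ gives, for every $a$ and $|\alpha|\le2$,
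$$\mathbb E\|(1+|x|)^a\partial^\alpha(g-I_Ng)\|_\mu^2=O(K^{-\infty}).\tag{3.4}$$

*Step 2: one time step.* Let $F$ be independent of $\beta$ and distributed as $F_{t'}$ for some $t'\le\log^2K$. Take $g_0=S_KF$ and $s\le1$. By (2.2), (S1) and (S2),
$$\|\partial^\alpha g_s(x)\|_{L^2(\Omega)}\le C_\alpha K^{|\alpha|}(1+|x|)^{a_\alpha}.$$
Hence $g_s$, $\mathcal Lg_s$ and $\mathcal D_ig_s$ satisfy (3.3). The difference $e=I_Ng-\hat g$ lies in $\mathcal V_N$ and solves
$$de=(\Pi\mathcal Le+\rho_0)\,ds+\sum_i\big((1-\nu)\Pi\mathcal D_ie+\rho_i\big)d\beta_i,$$
where
$$\rho_0=\Pi\big[(I_N-I)\mathcal Lg+\mathcal L(g-I_Ng)\big],$$
$$\rho_i=\Pi\big[(I_N-I)\mathcal D_ig+(1-\nu)\mathcal D_i(g-I_Ng)+\nu\mathcal D_ig\big].$$
By (3.4), the terms $\mathbb E\|e_0\|_\mu^2$ and $\mathbb E\|\rho_0\|_\mu^2$ are $O(K^{-\infty})$, and $\mathbb E\|\rho_i\|_\mu^2\le C\nu^2K^2$. Convexity gives $\|(1-\nu)z+\rho\|^2\le\|z\|^2+\nu^{-1}\|\rho\|^2$. Together with Itô's formula and (2.1), this yields
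$$\frac d{ds}\mathbb E\|e\|_\mu^2\le\mathbb E\|e\|_\mu^2+\mathbb E\|\rho_0\|_\mu^2+\nu^{-1}\sum_i\mathbb E\|\rho_i\|_\mu^2\le\mathbb E\|e\|_\mu^2+CN^{-p}.$$
Thus $\mathbb E\|g_s-\hat g_s\|_\mu^2\le CN^{-p}$. We treat $F-S_KF$ with (3.2) and Proposition 2.2, and obtain
$$\mathbb E\|(U_{t-s,t}-\hat U_{t-s,t})F\|_\mu^2\le Ce^{\kappa t'}K^{-p}.\tag{3.5}$$

*Step 3: summation.* Let $t\le T:=\log^2K$. Partition $[0,t]$ by points $t_j$ into at most $T+1$ steps of length at most one. Then
$$U_{0,t}h-\hat U_{0,t}h=\sum_j\hat U_{0,t_{j-1}}\big(U_{t_{j-1},t_j}-\hat U_{t_{j-1},t_j}\big)U_{t_j,t}h,$$
where the leftmost factor is omitted for $j=1$. The three factors are independent, so (3.2) and (3.5) prove the theorem for $t\le T$.

For $t>T$ and $\kappa>0$, the trivial bound $4\|h\|_\mu^2$ suffices. For $t>T$ and $\kappa=0$, put $s=t-T$ and write
$$U_{0,t}h-\hat U_{0,t}h=\hat U_{0,s}(U_{s,t}-\hat U_{s,t})h+(U_{0,s}-\hat U_{0,s})U_{s,t}h.$$
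The first term has just been estimated. The operator $U_{0,s}-\hat U_{0,s}$ annihilates constants. By (3.2) and Lemma A.4(ii), the second term therefore has mean square norm at most $Ce^{-cT}=O(K^{-\infty})$. ∎

### 3.2. A lower bound for all bilinear systems

For any model (1.2) and any $s\ge0$, we have $y_r(s+t)=c_t^\top x_r(s)$, where $c_t$ depends only on the increments of $W$ after time $s$. Condition on these increments and on $x(s)$. This gives
$$\mathbb E|y(s+t)-y_r(s+t)|^2\ge\mathbb E\operatorname{dist}_\mu^2(F_t,\mathcal V),\tag{3.6}$$
where $\mathcal V\subset L^2(\mu)$ is spanned by the $r$ components of $a\mapsto\mathbb E[x_r(s)\mid x(s)=a]$. The following bounds thus apply on every time window, and they require no stability of the model.

**Theorem 3.2.** *Assume (A3), and let $\mathcal V\subset L^2(\mu)$ be any subspace of dimension at most $r$.*

*(i) If $\Gamma$ is finite near $\tau$ and $\gamma>\Gamma(\tau)$, then for all large $r$, uniformly in $\mathcal V$,*
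$$\int_0^{(\tau/n)\log r}\mathbb E\operatorname{dist}^2_\mu(F_t,\mathcal V)\,dt\ge r^{-\gamma/n}.$$

*(ii) If $\lambda>0$, then $\sup_t\mathbb E\operatorname{dist}^2_\mu(F_t,\mathcal V)\ge c$, with $c>0$ independent of $r$ and $\mathcal V$.*

*Proof.* We use $\mathcal G,\Theta,U,\vartheta,\Phi$ from Lemma A.1. Write $F_{t+1}=F_t'\circ\phi_1$. The function $F'_t=h\circ\phi_{1,t+1}$ is independent of $W|_{[0,1]}$ and distributed as $F_t$. Choose $\chi\in C_c^\infty(U;[0,1])$ equal to one near the closure of a ball $U_0$. Choose $\chi'\in C_c^\infty(\mathbb R^n)$ equal to one on a ball containing all values of $\Phi$.

Let $K$ be large, $T\le\log^2K$ and $\varepsilon>0$ small. Define
$$G=\chi\cdot\big(F_t'\circ\Phi(\theta,\cdot)\big),\qquad d\mathsf m=dt\otimes1_{\mathcal G}\,d\mathbb P\otimes\vartheta(\theta)\,d\theta\quad\text{on }[0,T]\times\Omega\times\Theta,$$
and let $|\!|\!|\cdot|\!|\!|$ be the norm of $L^2(\mathsf m;L^2(\mathbb R^n))$.

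The map $g\mapsto(I-S_K)(\chi g)$ is bounded from $L^2(\mu)$ to $L^2(\mathbb R^n)$, uniformly in $K$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^n)$ onto the image of $\mathcal V$ under this map. By (A.1),
$$\Big(\int_0^{T+1}\mathbb E\operatorname{dist}_\mu^2(F_t,\mathcal V)\,dt\Big)^{1/2}\ge c\Big(|\!|\!|(I-S_K)G|\!|\!|-|\!|\!|\Pi(I-S_K)G|\!|\!|\Big).\tag{3.7}$$

*Step 1: separation produces high frequencies.* For $x\in U_0$, let $x'=x+de_1$ with $d=K^{-1-\varepsilon}$. Given $\eta>0$, put
$$\pi=\inf_{x\in U_0}\mathsf m\big(|G(x)-G(x')|\ge\eta\big).$$
All moments of $G(x)$ are bounded uniformly in $x,t,\theta$. Hence the $q$th moment of $\nabla S_KG(x)$ is at most $C_qK^q$, and
$$\mathsf m\big(|S_KG(x)-S_KG(x')|\ge\eta/2\big)\le C_qT(Kd)^q\qquad\text{for every }q.$$
This is $O(K^{-\infty})$. So $(I-S_K)G$ differs by at least $\eta/2$ between $x$ and $x'$ on a set of measure at least $\pi-O(K^{-\infty})$. Integration over $x\in U_0$ gives
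$$|\!|\!|(I-S_K)G|\!|\!|^2\ge c\pi-O(K^{-\infty}).\tag{3.8}$$

*Step 2: a fixed subspace captures little of them.* Let $K_1=K^{1-\varepsilon}$ and $R_t=(I-S_{K_1})(\chi'F'_t)$. Then
$$G=G_1+\chi\cdot(R_t\circ\Phi),\qquad G_1=\chi\cdot\big(S_{K_1}(\chi'F_t')\big)\circ\Phi.$$
The bounds on $\Phi$ give $\|G_1\|_{H^m}\le C_mK_1^m\|\chi'F_t'\|_{L^2}$ for every $m$. Therefore $|\!|\!|(I-S_K)G_1|\!|\!|=O(K^{-\infty})$.

For the other term, apply Lemma A.3 to the functions $\chi(I-S_K)g_j$, where $(g_j)$ is an orthonormal basis of the range of $\Pi$. We obtain
$$|\!|\!|\Pi(I-S_K)G|\!|\!|^2\le C\,rK_1^{-n}\int_0^T\mathbb E\|R_t\|^2_{L^2}\,dt+O(K^{-\infty}).\tag{3.9}$$

*Step 3: proof of (ii).* Fix $r$ and take $T=\log^2K$. The distance between $\Phi(\theta,x)$ and $\Phi(\theta,x')$ is comparable to $d$. Proposition 2.3(ii) thus gives $\pi\ge cT$ for large $K$. Since $\mathbb E\|R_t\|^2_{L^2}\le C$, the right side of (3.9) is $o(T)$ as $K\to\infty$. Now (3.7) and (3.8) prove (ii).

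*Step 4: proof of (i).* For $\zeta>0$, let $\tau'=\tau(1-\zeta/n)$ and $\Gamma_0=\Gamma(\tau')$. The convex function $\Gamma$ is continuous near $\tau$. We can therefore fix $\zeta$ so small that $\Gamma$ is finite near $\tau'$ and $\Gamma_0+\zeta<\gamma(1-\zeta/n)$. Define $K$ and $T$ by
$$r=K^{n-\zeta},\qquad T+1=\tau'\log K=(\tau/n)\log r.$$
Apply Proposition 2.3(i) with $\tau'/(1+2\varepsilon)$ in place of $\tau$. For small $\varepsilon$, it gives
$$\pi\ge cK^{-\Gamma_0-\zeta/4}.$$

Next, choose $p>0$ and $\kappa>\Lambda^+(p)$, independent of $\varepsilon$, with $p-\kappa\tau'>\Gamma_0-\zeta/8$. Let $K_2=K^{1-2\varepsilon}$ and split $F'_t=S_{K_2}F'_t+(F'_t-S_{K_2}F'_t)$. By (2.2), the first part contributes $O(K^{-\infty})$ to $R_t$. Proposition 2.2 applied to the second part gives
$$\mathbb E\|R_t\|_{L^2}^2\le CK^{\kappa\tau'}K_2^{-p}\qquad(t\le T).$$
For small $\varepsilon$ and large $K$, the right side of (3.9) is therefore at most
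$$CT\,K^{-\Gamma_0-7\zeta/8+(n+2p)\varepsilon}\le K^{-\Gamma_0-\zeta/2}.$$
By (3.7) and (3.8), the integral in (i) is at least $cK^{-\Gamma_0-\zeta/4}$. For large $r$, this exceeds $r^{-\gamma/n}$. ∎

### 3.3. Proof of the main result and consequences

*Proof of Theorem 1.1.* (a) Apply Theorem 3.1 with a slightly larger admissible $p$, a small $\varepsilon$, and the largest integer $N$ with $(2N\log N+1)^n\le r$. This gives (1.3). For bounded $r$, use $\mathcal V=\operatorname{span}\{1\}$ and enlarge $C$.

Now let $u$ be a control with $\|u\|_{L^2_t}$ bounded. By Girsanov's theorem, $\tilde W=W+\int u\,ds$ is a Wiener process independent of $x(0)$ under a measure $\tilde{\mathbb P}$. Under this measure, $(y,y_r)$ has the uncontrolled law. The left side of (1.4) equals
$$\tilde{\mathbb E}\big[\mathcal E\,|y(t)-y_r(t)|\big],\qquad\mathcal E=\exp\Big(\int_0^tu^\top d\tilde W-\|u\|^2_{L^2_t}\Big).$$
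Since $\mathcal E^2$ is a stochastic exponential, $\tilde{\mathbb E}\mathcal E^2\le1$. The Cauchy–Schwarz inequality and (1.3) give (1.4). General controls follow by stopping and monotone convergence.

(b) Part (a) with $\kappa=0$ and $p<p^*$ gives the upper bound for $e_r(\infty)$. If $p^*=0$, this upper bound is trivial. On the horizon $(\tau/n)\log r$, part (a) gives $e_r^2\le Cr^{-(p-\kappa\tau)/n}$ for all admissible $p$ and $\kappa$. Optimizing yields the exponent $\Gamma(\tau)$.

For $\tau<\tau_0$ we have $\Gamma(\tau)=\infty$, and nothing remains to be proved. For $\tau>\tau_0$, the lower bound follows from (3.6) and Theorem 3.2(i).

Finally, let $p_1>p^*$. By Lemma A.5(ii), $\Lambda(p_1)>0$. By convexity, $\Lambda(p)\ge p\Lambda(p_1)/p_1$ for $p\ge p_1$. Hence
$$\Gamma(\tau)\le p_1\qquad\text{for }\tau\ge p_1/\Lambda(p_1).\tag{3.10}$$
As $e_r(\infty)\ge e_r(\frac\tau n\log r)$, letting $p_1\downarrow p^*$ proves the lower bound for $e_r(\infty)$.

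(c) By convexity and Lemma A.5(i), $\inf_{p>0}\Lambda(p)/p=\lambda$. This gives the first two statements. The last one follows from (3.6) and Theorem 3.2(ii). ∎

The result can be expressed through Gramians. The bilinear lift of (1.1) has as its state the functional $g\mapsto g(x(t))$. On mean-zero functions in $L^2(\mu)$, its stationary covariance is the identity, which serves as the reachability Gramian. With $\bar F_t=F_t-\int F_t\,d\mu$, the observability Gramian is
$$Q=\int_0^\infty\mathbb E[\bar F_t\otimes\bar F_t]\,dt.$$
For $\lambda<0$ it is of trace class by Lemma A.4(ii). Its eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\dots$ are the squared HSVs of the lift.

**Corollary 3.3.** *Assume (A1)–(A3) and $0<p^*<\infty$. Then*
$$\sum_{k>r}\sigma_k^2=r^{-p^*/n+o(1)},\qquad e_r(\infty)=r^{o(1)}\Big(\sum_{k>r}\sigma_k^2\Big)^{1/2}.$$

*Proof.* The tail equals the minimum of $\int_0^\infty\mathbb E\operatorname{dist}_\mu^2(\bar F_t,\mathcal V)\,dt$ over subspaces of dimension $r$. For the upper bound, take the Galerkin space. Use Theorem 3.1 for $t\le\log^2r$ and Lemma A.4(ii) afterwards. For the lower bound, apply Theorem 3.2(i) to $\mathcal V+\operatorname{span}\{1\}$ and use (3.10). The second identity follows from Theorem 1.1(b). ∎

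**Example 3.4.** We give two criteria and then apply them.

*If $\partial_jf_i\ge0$ for all $i\ne j$, then $p^*>1$.* In this case $J_t$ has nonnegative entries, so $\mathbb E\|J_t(x)\|\le C\|\mathbb EJ_t(x)\|$. Apply (2.1) to the components of $\mathbb E\phi_t$, which solve $\partial_tg=\mathcal Lg$. This gives $\int_0^\infty m_1(t)^2dt<\infty$. Since $m_1(t+s)\le e^{Ls}m_1(t)$, we get $m_1(t)\to0$. Lemma 2.1(iii) yields $\Lambda(1)<0$.

*If some $Df(a)$ has an eigenvalue with positive real part, then $p^*<\infty$.* By the inertia theorem, there are $\alpha>0$, a symmetric matrix $S$ and a vector $v$ with $v^\top Sv>0$ such that
$$Df(x)^\top S+SDf(x)\ge2\alpha S\qquad\text{for }x\text{ near }a.$$
Along a trajectory that stays near $a$, we have $(J_tv)^\top S(J_tv)\ge e^{2\alpha t}v^\top Sv$. By (S3), such trajectories have probability at least $ce^{-Ct}$. Thus $\Lambda(p)\ge\alpha p-C$.

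Both criteria apply to the discretized Allen–Cahn equation $f(x)=A_0x+x-x^3$. Here $A_0$ is a finite difference Neumann Laplacian on a connected grid, and the cube is taken componentwise. Conditions (A1) and (A2) hold for every nonconstant polynomial $h$. The matrices $Df(a)$ span a space containing $A_0$ and all diagonal matrices. Since $A_0$ is irreducible, they generate the Lie algebra $\mathfrak{gl}_n$. So $\mathfrak g$ is an ideal of $\mathfrak{gl}_n$ containing $e_1e_1^\top$, and hence $\mathfrak g=\mathfrak{gl}_n$.

For every invertible $B$, this system therefore has time-uniform bilinear surrogates, and their optimal rate is algebraic with $1<p^*<\infty$. The case $n=1$ is the double well.

## 4. Conclusions

Under (A1)–(A3), the moment Lyapunov function determines how efficiently a nonlinear system can be replaced by a stochastic bilinear one. A negative top exponent gives time-uniform convergence with exponent $p^*/(2n)$, and a positive one rules out time-uniform convergence. A Galerkin projection is optimal up to factors $r^{o(1)}$. For $0<p^*<\infty$, the optimal error is given by the HSV tail to the same precision.

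Our constants depend on the system, including its dimension. For $\lambda=0$ we exclude algebraic rates, but we do not decide whether $e_r(\infty)\to0$. We also do not show that BT of the lifted system attains the optimal rate. Degenerate, multiplicative and Lévy noise are not covered.

## Appendix A. Supporting lemmas

The first proof uses a maximal-rank argument in the manner of Krener [16]. We write $\phi^\omega$ for the flow driven by a path $\omega$.

**Lemma A.1.** *Assume (A3). There are Lipschitz paths $\omega_1,\dots,\omega_k$ starting at zero, balls $\Theta\subset\mathbb R^k$ and $U\subset\mathbb R^n$ centered at the origin, and an event $\mathcal G$ of positive probability depending on $W|_{[0,1]}$, with the following properties. Put $W^\theta=W+\sum_j\theta_j\omega_j$ and $\Phi(\theta,x)=\phi_1^{W^\theta}(x)$. Uniformly on $\mathcal G$:*

- *$\Phi$ and each of its derivatives are bounded on $\Theta\times U$, and $\Phi(\theta,\cdot)$ is bi-Lipschitz.*
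- *For $x,x'\in U$ and $|v|=1$, the derivative of*
$$\theta\mapsto\Big(\Phi(\theta,x),\ \int_0^1D_x\Phi\big(\theta,x'+s(x-x')\big)v\,ds\Big)$$
*has a bounded right inverse on $\Theta$.*

*Moreover, fix $\vartheta\in C_c^\infty(\Theta;[0,1])$ equal to one near zero. Every measurable $\Psi\ge0$ satisfies*
$$\mathbb E\Psi(W|_{[0,1]})\ge c\,\mathbb E\Big[1_{\mathcal G}\int\Psi(W^\theta)\vartheta(\theta)\,d\theta\Big].\tag{A.1}$$

*Proof.* Let $\gamma:[0,t]\to\mathbb R^n$ be a Lipschitz path with $\gamma(0)=0$ and $t<1$. Let $G$ solve $\dot G=Df(\gamma)G$ with $G(0)=I$, and set
$$R=\operatorname{span}\{G(s)^{-1}\partial_iDf(\gamma(s))G(s):\ s\le t,\ 1\le i\le n\}.$$
Choose $\gamma$ so that $\dim R$ is maximal. Then no continuation of $\gamma$ up to time one enlarges $R$.

Consider continuations that rest at arbitrary points $a_1,\dots,a_l$ for short times $s_1,\dots,s_l$ and end at an arbitrary point $a_0$. Letting the travel times tend to zero, we see that $G(t)RG(t)^{-1}$ contains
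$$E^{-1}\partial_iDf(a_0)E,\qquad E=e^{s_lDf(a_l)}\cdots e^{s_1Df(a_1)}.$$
Differentiating once in each $s_j$ at zero produces the iterated commutators that span $\mathfrak g$. Hence $G(t)RG(t)^{-1}\supset\mathfrak g$, and (A3) gives $Rv=\mathbb R^n$ for all $v\ne0$.

Extend $\gamma$ to $[0,1]$. A variation $\delta\gamma$ changes $G(1)$, to first order, by
$$G(1)\int_0^1\sum_iG^{-1}\partial_iDf(\gamma)G\,\delta\gamma_i\,ds.$$
Finitely many variations vanishing at both endpoints therefore span $G(1)R$. We add the variations $s\mapsto se_i$, which move the endpoint. The path $\gamma$ is the trajectory driven by $\omega_0=B^{-1}(\gamma-\int f(\gamma))$. A variation $\delta\gamma$ is produced by $B^{-1}(\delta\gamma-\int Df(\gamma)\delta\gamma)$, and these paths are our $\omega_j$.

The asserted derivative is thus surjective for $W=\omega_0$, $\theta=0$, $x=x'=0$ and every unit vector $v$. By (S1) and compactness of the sphere, both properties hold for small $\Theta$ and $U$ when $W$ is uniformly close to $\omega_0$. Let $\mathcal G$ be this event intersected with $\{\max_j|\int_0^1\dot\omega_j^\top dW|\le C\}$. For large $C$ it has positive probability. The Cameron–Martin densities are bounded below on $\mathcal G$, which gives (A.1). ∎

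**Lemma A.2.** *Assume (A3), and let $D$ be a ball. There are $c,C,\varrho,s_0,t_*>0$ such that the following holds for all $x\in D$ and $|v|=1$.*

*(i) For measurable $g\ge0$,*
$$\mathbb Eg(x_2,J_2(x)v)\ge c\inf_{|a|,|b|\le C}\int_{B_\varrho(a)\times B_\varrho(b)}g.$$

*(ii) For a random matrix field $\mathsf T$ independent of $W|_{[0,3]}$,*
$$\mathbb P\big(|\mathsf T(x_3)J_3(x)v|\ge c\big)\ge c\int_D\mathbb P(\|\mathsf T(a)\|\ge1)\,da.$$

*(iii) If $|x-x'|\le s_0$ and $t\in[3,3+t_*]$, then $\mathbb P\big(|F_t(x)-F_t(x')|\ge c|x-x'|\big)\ge c$.*

*Proof.* (i) By (S1) and (S3), with probability at least $c$ we have $x_1\in U$ and $c\le|J_1v|\le C$. Apply (A.1) on $[1,2]$. The maps
$$\theta\mapsto\big(\Phi(\theta,x_1),\,D_x\Phi(\theta,x_1)J_1v\big)$$
are submersions with uniform bounds. By the implicit function theorem, the image of $\vartheta\,d\theta$ dominates a fixed multiple of Lebesgue measure on a product of balls of fixed radius.

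(ii) Let $|a|\le C+\varrho$. By (S1) and (S3), the matrix $\mathsf T(\phi_{2,3}(a))D\phi_{2,3}(a)$ has norm at least $c$ with probability at least $c\int_D\mathbb P(\|\mathsf T\|\ge1)$. The vectors that such a matrix maps to length less than $c'$ lie in a slab of width $2c'/c$. For small $c'$, this slab covers at most half of any ball of radius $\varrho$. Now apply (i).

(iii) Enlarge $D$ so that $Dh$ does not vanish identically on it. Then (ii) with $\mathsf T=C\,Dh$ gives $\mathbb P(|DF_3(x)v|\ge c)\ge c$. The claim follows because $(t,x)\mapsto DF_t(x)$ is pathwise uniformly continuous on bounded sets. ∎

**Lemma A.3.** *Assume (A3). Let $R$ be a real Schwartz function with $\hat R(\xi)=0$ for $|\xi|\le K$, and let $g\in L^2(U)$. On $\mathcal G$,*
$$\int\Big|\int_Ug(x)R(\Phi(\theta,x))\,dx\Big|^2\vartheta(\theta)\,d\theta\le CK^{-n}\|g\|^2_{L^2}\|R\|_{L^2}^2 .$$

*Proof.* The left side is the quadratic form in $g$ with kernel
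$$k(x,x')=c\iint\hat R(\xi)\overline{\hat R(\xi')}\int e^{i\Xi(\theta)}\vartheta(\theta)\,d\theta\,d\xi\,d\xi',\qquad\Xi=\xi\cdot\Phi(\theta,x)-\xi'\cdot\Phi(\theta,x').$$
With $v=(x-x')/|x-x'|$, the phase is
$$\Xi=(\xi-\xi')\cdot\Phi(\theta,x)+|x-x'|\,\xi'\cdot\int_0^1D_x\Phi\big(\theta,x'+s(x-x')\big)v\,ds.$$
Let $z=|\xi-\xi'|+|\xi'||x-x'|$. Lemma A.1 gives $|\nabla_\theta\Xi|\ge cz$ and $|\partial_\theta^\alpha\Xi|\le C_\alpha z$. Repeated integration by parts bounds the $\theta$-integral by $C(1+z)^{-2n-2}$. For $|\xi'|\ge K$, this is at most
$$C(1+|\xi-\xi'|)^{-n-1}(1+K|x-x'|)^{-n-1}.$$
Schur's test in $(\xi,\xi')$ gives $|k(x,x')|\le C\|R\|_{L^2}^2(1+K|x-x'|)^{-n-1}$. Schur's test in $(x,x')$ completes the proof. ∎

The second part of the next lemma follows the weak Harris argument of [13].

**Lemma A.4.** *(i) For all $x,x'$ and all $\varepsilon,t_0>0$, there is a multiple $t$ of $t_0$ with*
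$$\mathbb P\big(|x_t|<\varepsilon,\ |x_t-x_t'|<\varepsilon\big)>0.$$

*(ii) If $\Lambda(p)<0$ for some $p>0$, then $\mathbb E\|F_t-\int F_t\,d\mu\|_\mu^2\le Ce^{-ct}$.*

*Proof.* (i) By (S1) and the full support of Wiener measure, it suffices to find one driving path. The first trajectory can follow any continuous path $\gamma$ starting at $x$. The difference of the two trajectories then solves $\dot z=f(\gamma+z)-f(\gamma)$.

Let $z_*$ have minimal norm in the closure of the attainable differences, and suppose $z_*\neq0$. By (A2), for large $l$,
$$\sum_{j=-l}^{l-1}\langle f((j+1)z_*)-f(jz_*),z_*\rangle=\langle f(lz_*)-f(-lz_*),z_*\rangle<0.$$
So $\langle f(a+z_*)-f(a),z_*\rangle<0$ for some $a$. Take an attainable difference very close to $z_*$, move $\gamma$ quickly to $a$, and rest there for a fixed short time. The norm drops below $|z_*|$, a contradiction. Thus the difference can be made arbitrarily small. Finally, steer $\gamma$ to the origin, arriving at a multiple of $t_0$ within time $2t_0$. This enlarges the difference by a factor of at most $e^{2Lt_0}$.

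(ii) Take $w=w_k$ from Lemma 2.1 and $t_0\in\mathbb N$ with $M_{t_0}\le1/2$. There is $\delta\in(0,1]$ such that
$$\mathbb E\big[|x_{t_0}-x'_{t_0}|^pw(x_{t_0})\big]\le\tfrac34|x-x'|^pw(x)\qquad\text{whenever }|x-x'|\le\delta.$$
For large $|x|$ this follows from (S1) and (S2). On bounded sets it follows from the uniform convergence of difference quotients.

Let $\rho=\min\{1,\delta^{-p}|x-x'|^pw(x)\}$ and $S=w(x)+w(x')$. A subscript $j$ denotes evaluation at time $jt_0$. Then $\mathbb E\rho_j$ is nonincreasing in $j$, and $\mathbb E\rho_1\le\frac34\rho$ if $\rho<1$. Moreover, $\mathbb ES_j\le S/4+2C_k$ for $j\ge1$. By (i), continuity and compactness, there are $j\ge1$ and $\alpha>0$ with
$$\mathbb E\rho_j\le(1-\alpha)\rho\qquad\text{on }\{S\le8C_k\}.$$
Choose $\beta>0$ with $(1-\alpha)(1+4\beta C_k)<1$, and put $\tilde\rho=\sqrt{\rho(1+\beta S)}$. The Cauchy–Schwarz inequality gives $\mathbb E\tilde\rho_j\le\theta\tilde\rho$ with a constant $\theta<1$. On $\{S\le8C_k\}$ this uses $\mathbb ES_j\le4C_k$. Elsewhere it uses $\mathbb ES_j\le S/2$ and $S\ge2$.

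Iterating and integrating with respect to $\mu\otimes\mu$ shows that $\mathbb E\min\{1,|x_t-x'_t|\}^{p/2}$ decays exponentially. By (A1), (S2) and Hölder's inequality, so does
$$\tfrac12\iint\mathbb E|F_t(x)-F_t(x')|^2\,\mu(dx)\mu(dx'),$$
which is the quantity in (ii). ∎

**Lemma A.5.** *(i) $\Lambda(p)/p\to\lambda$ as $p\downarrow0$. (ii) Under (A3), $\Lambda(p)>0$ for every $p>p^*$.*

*Proof.* (i) Jensen's inequality gives $\Lambda(p)\ge p\lambda$. Given $\lambda'>\lambda$, choose $t_1$ and $R$ so that the bounded variables
$$\xi_j=\max\{-R,\ \log\|D\phi_{(j-1)t_1,jt_1}(x_{(j-1)t_1})\|\}$$
have stationary mean below $\lambda't_1$. For a bounded function $g$ of a stationary geometrically ergodic Markov chain, a sum of $j$ consecutive values deviates from its mean by more than $s$ with probability at most $2e^{-cs^2/j}$; see [11]. Apply this to $\mathbb E[\xi_j\mid x_{(j-1)t_1}]$, and apply Azuma's inequality to the remaining martingale differences. We get
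$$\mathbb P_\mu\Big(\sum_{i\le j}\xi_i>\lambda't_1j\Big)\le Ce^{-cj}.$$
Hence $m_p(jt_1)\le e^{p\lambda't_1j}+Ce^{(pLt_1-c)j}$, and $\Lambda(p)\le p\lambda'$ for small $p$.

(ii) Let $Pg(x,v)=\mathbb Eg(x_2,J_2(x)v)$. We consider functions $g\ge0$ that are positively homogeneous of degree $p/2$ in $v$. This class is preserved by $P$. Choose a weight $w=w_k$ and a ball $D$ with $Pw\le w/2$ outside $D$.

We first claim that $P((g-1)^2)\ge c$ for $x\in D$ and $|v|=1$, uniformly in $g$. In the notation of Lemma A.2(i), put $s=1+\varrho/(2C+\varrho)$. If $v'\in B_{\varrho/2}(b)$, then $sv'\in B_\varrho(b)$. Also, $(z-1)^2+(s^{p/2}z-1)^2\ge c$ for all real $z$. The claim now follows from Lemma A.2(i).

Let $\omega=1+\beta w$ with $0<\beta\le1$. For $x\in D$, the probability measure $\omega\,dP/P\omega$ dominates $cP$, with $c$ independent of $\beta$. Apply the claim to all positive multiples of $g/\omega$ and minimize over the multiple. Outside $D$, use the Cauchy–Schwarz inequality. This gives
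$$(Pg)^2\le(1-\alpha1_D)\,P\omega\cdot P(g^2/\omega),$$
with $\alpha>0$ independent of $\beta$. We have $P\omega\le(1+C\beta)\omega$ on $D$ and $P\omega\le\frac{2+\beta}{2+2\beta}\,\omega$ outside $D$. For small $\beta$, it follows that
$$(Pg)^2/\omega\le\theta P(g^2/\omega)\qquad\text{with }\theta<1.$$
Iterating with $g=|v|^{p/2}$ yields
$$\big(\mathbb E|J_{2j}(x)v|^{p/2}\big)^2\le\theta^j\omega(x)\,\mathbb E|J_{2j}(x)v|^p.$$
Take square roots, integrate with respect to $\mu$, and sum over a basis of vectors $v$. We obtain $\Lambda(p/2)<\Lambda(p)/2$. If $\Lambda(p)\le0$, convexity now gives $\Lambda<0$ on $[p/2,p)$, and hence $p\le p^*$. ∎
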